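# The Critical Orders of the Hellinger and Sibson Lower-bounds on the Bayesian Risk in Log-concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which orders the Hellinger and Sibson lower-bounds on the Bayesian risk are guaranteed to be tight. We answer this when the parameter $W\in\mathbb R^d$ and the data have a jointly log-concave density. The critical order is $\frac32+\frac1{2d}$ for the Hellinger information and $2+\frac1{d-1}$ for Sibson's. Below it, the information (on a logarithmic scale) exceeds Shannon's by an amount bounded uniformly in the model and in the sample size. At the critical order it can be infinite. Consequently, the bounds of orders $3/2$ and $2$, respectively, match the risk up to a universal factor, and no larger orders do so in every dimension. The loss here is the absolute error if $d=1$, and a norm adapted to the model in general.

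## I. Introduction

In this work we study the tightness of lower-bounds on the Bayesian risk that combine an information measure with a small-ball probability [1]–[5]. Vandenbroucque, Esposito and Gastpar [1] obtain one such bound for each Hellinger divergence of order $p>1$, and compare it with the bound of [3] based on Sibson's information of order $\alpha$. In their Gaussian example they fix $p=3/2$ and $\alpha=2$, and find that the Hellinger bound is correct up to a constant. The order matters: with $p=2$, the same computation gives a bound decaying like $1/n$, while the risk decays like $1/\sqrt n$.

It is thus natural to ask which orders can be trusted before any computation is made. For log-concave models with a $d$-dimensional parameter, the answer is:

- for the Hellinger bound, exactly the orders $p<p_d:=\frac32+\frac1{2d}$;
- for Sibson's bound, exactly the orders $\alpha<\alpha_d:=2+\frac1{d-1}$, where $\alpha_1=\infty$.

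Tightness refers to a norm loss which, for $d\ge2$, may depend on the model. The two values used in [1] turn out to be the largest ones that work in all dimensions. All our statements are non-asymptotic, require no smoothness, and have constants that do not depend on the number of observations.

## II. Background and definitions

Throughout, $C$ denotes a universal constant whose value may change from line to line, and $\asymp$ denotes equality up to universal factors. We write $|\cdot|$ for both volume and the Euclidean norm. Logarithms are natural.

### A. Information measures

Let $D_\alpha(\cdot\|\cdot)$ be Rényi's divergence and $I=I(W;X)$ Shannon's Mutual Information. The Hellinger information $\mathcal H_p(W,X)$ is the $f$-Mutual Information generated by $f(u)=\frac{u^p-1}{p-1}$. We use it on a logarithmic scale, together with Sibson's information [7]:

$$D_p:=\frac{\log\big((p-1)\mathcal H_p(W,X)+1\big)}{p-1}=D_p(P_{WX}\|P_WP_X),\qquad I_\alpha:=\min_{Q_X}D_\alpha(P_{WX}\|P_WQ_X).$$

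Both belong to the following family, which is the two-parameter information of [8] in different coordinates (see also [4]).

**Definition 1.** For $\alpha>1$ and $t>0$, let

$$J_{\alpha,t}=\frac1t\log\mathbb E\exp\big(t\,D_\alpha(P_{W|X}\|P_W)\big),$$

where the expectation is over $X$.

One has $D_p=J_{p,p-1}$ and $I_\alpha=J_{\alpha,1-1/\alpha}$. By Jensen's inequality, $J_{\alpha,t}$ is non-decreasing in both parameters and is at least $I$.

### B. Problem Setting – log-concave models

A *log-concave model* is a pair $(W,X)\in\mathbb R^d\times\mathbb R^n$ with a log-concave joint density $q$, which we take upper semi-continuous. For instance, one can take $X=TW+Z$, with $T$ any matrix and with $W$ and $Z$ independent and log-concave. This covers i.i.d. location models and fixed-design linear regression with Gaussian, Laplace, exponential or uniform noise. Discrete data, as in the Bernoulli example of [1], are not covered.

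We denote by $\pi$ and $m$ the densities of $W$ and $X$, and by $\pi_x=q(\cdot,x)/m(x)$ the posterior density. We set $\kappa=\max\pi$.

The risk is $R=\inf_\phi\mathbb E\|W-\phi(X)\|$, where the norm is *normalized*, i.e., its unit ball has volume one. The small-ball probability then satisfies

$$L_W(\rho)=\sup_{\hat w}\mathbb P(\|W-\hat w\|\le\rho)\le\kappa\rho^d.$$

By [1, Corollary 1] and [3], for all $\rho>0$ and $p,\alpha>1$,

$$R\ge\rho\Big(1-\big(L_W(\rho)e^{D_p}\big)^{\frac{p-1}p}\Big),\qquad R\ge\rho\Big(1-\big(L_W(\rho)e^{I_\alpha}\big)^{\frac{\alpha-1}\alpha}\Big).\tag{1}$$

Inserting $L_W(\rho)\le\kappa\rho^d$ and maximizing over $\rho$ gives the two lower-bounds

$$R^{H}_p=c_{d,p}\,(\kappa e^{D_p})^{-1/d},\qquad R^{S}_\alpha=c_{d,\alpha}\,(\kappa e^{I_\alpha})^{-1/d}.\tag{2}$$

Here $c_{d,p}=\max_{0<r<1}r(1-r^{d(p-1)/p})$, which is at least $27/256$ when $p\ge3/2$.

We will use three classical inequalities.

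- *Prékopa–Leindler* [18]. Let $0<\theta<1$. If non-negative measurable functions satisfy $g((1-\theta)z_0+\theta z_1)\ge g_0(z_0)^{1-\theta}g_1(z_1)^\theta$ for all $z_0,z_1$, then $\int g\ge(\int g_0)^{1-\theta}(\int g_1)^\theta$. In particular, marginals of log-concave functions are log-concave.
- *Rogers–Shephard* [13]. If a convex body $B\subset\mathbb R^d$ contains $0$, then $|\mathrm{conv}(B\cup-B)|\le2^d|B|$.
- *Gagliardo–Nirenberg* [19, proof of Theorem 9.9], after a linear change of variables. Let $d'=d/(d-1)\in(1,\infty]$. For $g\in W^{1,1}(\mathbb R^d)$ and any basis $u_1,\dots,u_d$,

$$\|g\|_{d'}\le|\det(u_1,\dots,u_d)|^{-1/d}\,\frac1d\sum_{i=1}^d\|\partial_{u_i}g\|_1.\tag{3}$$

### C. Related Works

Small-ball bounds were derived with Mutual Information in [2], with $f$-informativities in [5], and with a variety of other measures in [1], [3], [4]. These works assess tightness on specific models. More recently, [6] compared such bounds for minimax quantiles, and gave a model in which a finite Sibson order succeeds while Maximal Leakage fails.

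For a single log-concave vector, Rényi entropies of different orders are comparable [9], [10], and entropy can be bounded from below by moments [9], [12]. For a log-concave pair, [11, Corollary 7] derives concentration of the information density by treating its three terms separately. The same decomposition, combined with [10] and the Cauchy–Schwarz inequality, yields $D_p\le I+C(p)(d+n)$ for $p<3/2$. In (2), this costs a factor exponential in the sample size. Theorem 1 below removes the dependence on $n$ and finds the exact range of orders. To our knowledge, neither critical order has appeared before.

Several of our tools have precedents. Lemma 1 is standard [9], [20]. Lemma 2 is a weighted section–projection inequality in the spirit of [13], [14], and Lemma 3 is related to Berwald's inequality for negative exponents [15]. Controlling posteriors through Hellinger affinities is classical [16], and the kernel $G$ of Appendix D is the one underlying Ziv–Zakai bounds [17].

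## III. The critical orders

We first compare the information measures, and then turn to the risk. Write $t_d=p_d-1=\frac{d+1}{2d}$.

**Theorem 1.** *Let $d\ge1$, $1<\alpha<\infty$ and $t>0$.*

*(a) Suppose that $\alpha<\alpha_d$ and $t<t_d$, and choose $\delta\in(0,1]$ such that*

$$\frac1{\alpha-1}\ge\frac{d-1}d+\delta,\qquad\frac1t\ge\frac{2d}{d+1}+\delta.\tag{4}$$

*Then every log-concave model with $W\in\mathbb R^d$ satisfies*

$$I\le J_{\alpha,t}\le I+Cd+3\log\frac1\delta.\tag{5}$$

*Moreover, every such model satisfies*

$$I\le D_{3/2}\le I_2\le I+7d.\tag{6}$$

*(b) If $\alpha\ge\alpha_d$ or $t\ge t_d$, there is a model with $W\in\mathbb R^d$, uniform on a convex body, for which $I\le Cd$ and $J_{\alpha,t}=\infty$.*

The proof rests on four lemmas, which are proved in the Appendix.

**Lemma 1.** *Let $g:\mathbb R^k\to[0,1]$ be log-concave, with $g(0)=1$ and $0<\int g<\infty$. Let $B_g=\{g\ge e^{-k}\}$, and let $\|\cdot\|_g$ be the norm whose unit ball is the closed convex hull of $B_g\cup-B_g$. Then $|B_g|\le e^k\int g$ and, for $0<b\le1$,*

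$$\int g^b\le b^{-k}\int g,\qquad\int g\log\frac1g\le k\int g,\qquad k\|z\|_g\le k+\log\frac1{g(z)}.$$

Translating and rescaling $W$ changes neither the information measures nor $\kappa^{1/d}R$. In the proofs we may therefore assume that $\pi(0)=\kappa=1$. Set $\chi(w)=d\|w\|_\pi$. Lemma 1 gives, for $0\le b<1$,

$$\chi\le d+\log\frac1\pi,\qquad\mathbb E\chi(W)\le2d,\qquad\mathbb Ee^{b\chi(W)}\le\Big(\frac{e^b}{1-b}\Big)^d.\tag{7}$$

By the Rogers–Shephard inequality, the unit ball of $\|\cdot\|_\pi$ has volume at most $(2e)^d$. Hence, for $b>0$,

$$\int e^{-b\chi}\le\frac{d!\,(2e)^d}{(bd)^d}\le\Big(\frac{2e}b\Big)^d.\tag{8}$$

We compare every quantity with one number $V$, which plays the role of the typical volume of the posterior:

$$F(w,w')=\int\sqrt{q(w,x)q(w',x)}\,\mathrm dx,\qquad V=\iint F=\int\Big(\int\sqrt{q(w,x)}\,\mathrm dw\Big)^2\mathrm dx.$$

The kernel $F$ is log-concave, and $F(w,w')\le\sqrt{\pi(w)\pi(w')}\le1=F(0,0)$. In particular, $0<V<\infty$.

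**Lemma 2.** *One has $I\ge-\log V$. Moreover, for $0\le b<1$, the function $\Phi_b(x)=\sup_we^{b\chi(w)}q(w,x)$ satisfies*

$$\int\Phi_b\le\Big(\frac{4e^{5b}}{(1-b)^2}\Big)^d\frac1V.$$

The next lemma shows that the height of the posterior has moments of all orders below $1+1/d$.

**Lemma 3.** *Let $M(x)=\sup_we^{\chi(w)/20}\pi_x(w)$. For $0<\eta<1$,*

$$\mathbb E\big[(V M(X))^{1+\eta/d}\big]\le\frac{C^d}{1-\eta}.$$

The last lemma controls the posterior in the region where the prior is small.

**Lemma 4.** *Let $\omega=e^{-(1-1/d)\chi/20}$, let $0<\varepsilon\le1$, and set $A(x)=\|\omega\,\pi^{\varepsilon-1}\pi_x^{1/d}\|_{L^{d'}(\pi_x)}$. Then*

$$\mathbb EA(X)\le C^d\varepsilon^{-1}V^{-1/d}\ \text{ if }d\ge2,\qquad\mathbb EA(X)\le C\varepsilon^{-3}V^{-1}\ \text{ if }d=1.$$

*Proof of Theorem 1.* Take $\varepsilon=\delta/4$ and $\eta=1-\delta/2$, and factor the likelihood ratio as

$$\frac{\pi_x}\pi=\big(\omega\,\pi^{\varepsilon-1}\pi_x^{1/d}\big)\cdot\big(e^{\chi/20}\pi_x\big)^{1-1/d}\cdot\pi^{-\varepsilon}.$$

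Let $N(x)=\|\pi^{-\varepsilon}\|_{L^{2/\delta}(\pi_x)}$. By Lemma 1, $\mathbb EN(X)^{2/\delta}=\int\pi^{1/2}\le2^d$. The first condition in (4) allows us to apply Hölder's inequality under $\pi_x$:

$$e^{D_\alpha(\pi_x\|\pi)}=\|\pi_x/\pi\|_{L^{\alpha-1}(\pi_x)}\le A(x)\,M(x)^{1-1/d}\,N(x).$$

Since $\frac1{1+\eta/d}\le\frac d{d+1}+\frac\delta2$, the second condition in (4) gives

$$1+\frac{1-1/d}{1+\eta/d}+\frac\delta2\le\frac{2d}{d+1}+\delta\le\frac1t.$$

We can thus apply Hölder's inequality again, this time under $P_X$. By Lemmas 3 and 4,

$$e^{J_{\alpha,t}}\le\|A\|_1\,\|M\|_{1+\eta/d}^{1-1/d}\,\|N\|_{2/\delta}\le\frac{C^d}{\delta^3V},$$

where we used that the middle factor is absent for $d=1$. Since $-\log V\le I$, this proves (5).

For (6), monotonicity gives $D_{3/2}=J_{3/2,1/2}\le J_{2,1/2}=I_2$. By the Cauchy–Schwarz inequality,

$$e^{I_2}=\bigg(\int\Big(\int\frac{q^2}\pi\,\mathrm dw\Big)^{1/2}\mathrm dx\bigg)^2\le\int\Phi_b\cdot\iint\frac{e^{-b\chi}q}\pi\le\int\Phi_b\cdot\int e^{-b\chi}.$$

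With $b=1/5$, Lemma 2 and (8) yield

$$e^{I_2}\le\frac{(62.5\,e^2)^d}V\le\frac{e^{7d}}V,\tag{9}$$

and (6) follows.

By monotonicity, part (b) only needs to be checked at $t=t_d$ and at $\alpha=\alpha_d$. This is done in Examples 2 and 3. ∎

For the two measures of interest, the error term in (5) has the optimal form.

**Corollary 1.** *Let the suprema range over all log-concave models with $W\in\mathbb R^d$. Then*

$$\sup\,(D_p-I)\asymp d+\log\frac1{p_d-p}\qquad\text{for }\tfrac32\le p<p_d,$$

$$\sup\,(I_\alpha-I)\asymp d+\log\frac1{\alpha_d-\alpha}\qquad\text{for }d\ge2,\ 2\le\alpha<\alpha_d.$$

*For $d=1$ and $\alpha\ge2$, one has $\sup\,(I_\alpha-I)\asymp\log\alpha$.*

*Proof.* For $D_p$, condition (4) holds with $\delta=p_d-p$. For $I_\alpha$, one has $\frac1t=1+\frac1{\alpha-1}$ and $2-\frac1d\ge\frac{2d}{d+1}$, so the first condition in (4) implies the second. The first holds with $\delta=(\alpha_d-\alpha)/4$ if $d\ge2$, and with $\delta=1/(\alpha-1)$ if $d=1$. This gives the upper-bounds.

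By (12) below, both suprema are at least $d/4$, and for $d=1$ the second is at least $\frac12\log\alpha$. A suitable convex combination of the bound $d/4$ with (13), respectively (14), gives the remaining lower-bounds. ∎

We now return to the risk. Call a model *rotation invariant* if, for every orthogonal map $O$ of $\mathbb R^d$, there is an orthogonal map $O'$ of $\mathbb R^n$ such that $q(Ow,O'x)=q(w,x)$.

**Theorem 2.** *Every log-concave model admits a normalized norm for which*

$$R\le C(\kappa e^{I})^{-1/d}.\tag{10}$$

*This norm is a multiple of the Euclidean one if $d=1$ or if the model is rotation invariant. For this loss:*

1. *$R\asymp R^H_{3/2}\asymp R^S_2$, with universal constants;*
2. *if $1<p<p_d$, then $R/R_p^H$ is bounded by a function of $(d,p)$ alone;*
3. *if $1<\alpha<\alpha_d$, then $R/R_\alpha^S$ is bounded by a function of $(d,\alpha)$ alone.*

*Conversely, if $p\ge p_d$ (respectively, $\alpha\ge\alpha_d$), there is a log-concave model in which the first (respectively, second) bound in (1) is vacuous for every norm.*

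*Proof.* Let $g(u)=\int F(w,w+u)\,\mathrm dw$. This function is even and log-concave, with $g\le g(0)=1$ and $\int g=V$. It is radial if the model is rotation invariant. We use the normalized norm $|B_g|^{1/d}\|\cdot\|_g$.

Let $W'$ be a copy of $W$ that is conditionally independent of it given $X$. Set $U=W'-W$, $Y=\pi_X(W)$ and $Y'=\pi_X(W')$. By Lemma 1,

$$\mathbb E\big[(YY'g(U))^{-1/2}\big]=\iint\frac{F(w,w')}{\sqrt{g(w'-w)}}\,\mathrm dw\,\mathrm dw'=\int\sqrt g\le2^dV.$$

By Lemma 2, $\mathbb EY\le\int\Phi_0\le4^d/V$. Jensen's inequality therefore gives

$$\frac12\,\mathbb E\log\frac1{g(U)}\le\log(2^dV)+\mathbb E\log Y\le3d\log2.$$

Lemma 1 now shows that $\mathbb E\|U\|_g\le1+6\log2$ and $|B_g|\le e^dV$. By convexity, the posterior mean performs at least as well as $W'$, so that

$$R\le e(1+6\log2)V^{1/d}\le15\,V^{1/d}.$$

Since $V\le e^{7d-I}$ by (9), we obtain (10).

Items 1)–3) follow from (2), (10) and Theorem 1(a). The converse follows from Theorem 1(b), because $L_W(\rho)>0$ for every $\rho>0$. ∎

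For a scalar parameter the normalized norm is $2|\cdot|$, and item 1) reads as follows.

**Corollary 2.** *In every log-concave model with $d=1$ and loss $|w-\hat w|$,*

$$\frac{27}{512\,\kappa}\Big(\tfrac12\mathcal H_{3/2}(W,X)+1\Big)^{-2}\le R\le\frac C\kappa\Big(\tfrac12\mathcal H_{3/2}(W,X)+1\Big)^{-2}.\tag{11}$$

The agreement found in [1] for the Gaussian model thus holds for every scalar log-concave model.

*Remark 1.* For $d\ge2$, the norm cannot be fixed in advance. Indeed, applying a volume-preserving linear map to $W$ leaves (2) unchanged, but can make the risk in a fixed norm arbitrarily large.

*Remark 2.* It is left open in [1] whether the bounds obtained there are equivalent to those based on $f$-informativities [5]. For the Hellinger generator, replacing the $f$-Mutual Information by the $f$-informativity replaces $D_p$ by $I_p$. At a fixed order the two are not equivalent: in Example 2, with the Euclidean loss, the $\chi^2$ bound of [1] is vacuous while its informativity version is tight. If the order may be chosen, they are equivalent up to a universal factor in the setting of Theorem 2, since $p=3/2$ is already tight.

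*Remark 3.* The Hockey-Stick bound $R\ge\rho(1-E_\gamma(W,X)-\gamma L_W(\rho))$ of [1, Corollary 2] is also tight in the setting of Theorem 2. Markov's inequality gives $E_\gamma(W,X)\le(e^{D_{3/2}}/\gamma)^{1/2}$. With $\gamma=4e^{D_{3/2}}$ and $\kappa\rho^d=1/(4\gamma)$, the bound is at least $\rho/4\ge\frac1{64}(\kappa e^{D_{3/2}})^{-1/d}$.

## IV. Examples

The three models below show that the preceding results are sharp. We write $a\approx b$ when $C^{-d}\le a/b\le C^d$, and $\upsilon_k$ for the volume of the Euclidean unit ball of $\mathbb R^k$.

If $(W,X)$ is uniform on a convex body $K$, the likelihood ratio at $(w,x)\in K$ is

$$\frac{\pi_x(w)}{\pi(w)}=\frac{|K|}{|K^w|\,|K^x|},$$

where $K^w$ and $K^x$ are the sections of $K$ obtained by fixing $w$ and $x$, respectively.

### A. The Gaussian model

**Example 1.** Let $X=W+Z$, where $W$ and $Z$ are independent centered Gaussian vectors in $\mathbb R^d$ whose coordinates are independent, with variances $s$ and $1$ respectively.

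One has $I=\frac d2\log(1+s)$ and $I_\alpha=\frac d2\log(1+\alpha s)$ [7]. The computation in [1, Appendix C] gives

$$\tfrac12\mathcal H_{3/2}(W,X)+1=\bigg(\frac{(1+s)^{3/2}}{1+3s/4}\bigg)^{d/2}.$$

Hence, as $s\to\infty$,

$$D_{3/2}-I\to d\log\frac43,\qquad I_\alpha-I\to\frac d2\log\alpha.\tag{12}$$

In particular, the linear term in (6) is unavoidable.

### B. Noise that vanishes at the boundary

**Example 2.** Let $(W,X)$ be uniform on

$$K=\{(w,x)\in\mathbb R^d\times\mathbb R^d:\ |w|+2|x-w|\le1\}.$$

This model is rotation invariant. Write $h(w)=1-|w|$. The section $K^w$ is a ball of radius $h(w)/2$. Consequently, $h(W)\sim\mathrm{Beta}(d+1,d)$ and

$$|K|=\upsilon_d^2\,2^{-d}\Big/\binom{2d}d\approx\upsilon_d^2.$$

By the triangle inequality, $K^x$ lies between the balls of radii $h(x)/3$ and $h(x)$ centered at $x$, and $h(x)/h(w)\in[\frac12,\frac32]$ on $K$. Therefore

$$\frac{\pi_x(w)}{\pi(w)}\approx h(x)^{-2d}\approx h(w)^{-2d},$$

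and $h(X)$ has a density $\approx h^d(1-h)^{d-1}$ on $(0,1)$. Since $\mathbb E[1/h(W)]=2$, Jensen's inequality gives $I\le Cd$.

On the other hand, for every $\alpha>1$ and $0<t\le t_d$,

$$e^{tJ_{\alpha,t}}\ge C^{-d}\int_0^{1/2}h^{d-2dt}\,\mathrm dh=C^{-d}\int_0^{1/2}h^{-1+2d(t_d-t)}\,\mathrm dh.$$

The integral diverges at $t=t_d$. For $\frac32\le p<p_d$, taking $\alpha=p$ and $t=p-1$ gives

$$D_p-I\ge\log\frac1{p_d-p}-Cd.\tag{13}$$

The divergence here is caused by rare observations that are extremely informative.

### C. Cones resting on a paraboloid

**Example 3.** Let $d\ge2$, write $w=(y,s)\in\mathbb R^{d-1}\times\mathbb R$, and let $x\in\mathbb R^{d-1}$. Let $(W,X)$ be uniform on

$$K=\big\{(y,s,x):\ |x|\le1,\ \tfrac12|x|^2+2|y-x|\le s\le1\big\}.$$

The section $K^x$ is a cone with apex $(x,\frac12|x|^2)$ and height $H=1-\frac12|x|^2\in[\frac12,1]$. Its volume is $\upsilon_{d-1}H^d/(d\,2^{d-1})\approx\upsilon_{d-1}$, so $|K|\approx\upsilon_{d-1}^2$.

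Moreover, $W$ lies in the cylinder $\{|y|\le\frac32\}\times[0,1]$, whose volume is also $\approx\upsilon_{d-1}$. Writing $I$ as the entropy of $W$ minus its conditional entropy given $X$, we get $I\le Cd$.

Fix $(y,s,x)\in K$, and let $h=s-\frac12|x|^2$ be the height above the apex, so that $|y-x|\le h/2$. For any $x'\in K^w$, convexity of $|\cdot|^2$ gives

$$s\ge\tfrac12|y|^2+(2-|y|)\,|y-x'|\ge\tfrac12|y|^2+\tfrac12|y-x'|,$$

$$s-\tfrac12|y|^2\le h+|x|\,|y-x|\le\tfrac32h.$$

Thus $K^w$ lies in a ball of radius $3h$, and the likelihood ratio is at least $C^{-d}h^{-(d-1)}$.

Given $X=x$, the height $h$ has density $d\,h^{d-1}/H^d\ge h^{d-1}$ on $(0,\frac12)$. For $1<\alpha\le\alpha_d$ and every $|x|<1$, we therefore have

$$e^{(\alpha-1)D_\alpha(\pi_x\|\pi)}\ge C^{-d}\int_0^{1/2}h^{(d-1)(2-\alpha)}\,\mathrm dh=C^{-d}\int_0^{1/2}h^{-1+(d-1)(\alpha_d-\alpha)}\,\mathrm dh.$$

Hence $J_{\alpha_d,t}=\infty$ for all $t>0$. For $2\le\alpha<\alpha_d$, using $1\le\alpha-1\le2$, we obtain

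$$I_\alpha-I\ge\frac12\log\frac1{\alpha_d-\alpha}-Cd.\tag{14}$$

Unlike in Example 2, every posterior is wide. The divergence arises because each of them reaches the boundary of the support of the prior.

## Appendix

### A. Proof of Lemma 1

The bound on $|B_g|$ is Markov's inequality. Log-concavity and $g(0)=1$ give $g(bz)\ge g(z)^b$, and integrating proves the first displayed inequality. Together with Jensen's inequality, it yields

$$(1-b)\frac{\int g\log(1/g)}{\int g}\le k\log\frac1b.$$

Dividing by $1-b$ and letting $b\uparrow1$ proves the second.

Finally, if $g(z)\ge e^{-kr}$ with $r\ge1$, then $g(z/r)\ge e^{-k}$, so that $z\in rB_g$. This proves the third. It also shows that the convex set $B_g$ has positive volume. Since its volume is finite, $B_g$ is bounded, and $\|\cdot\|_g$ is indeed a norm. ∎

### B. Proof of Lemma 2

Let $Y=\pi_X(W)$. By the Cauchy–Schwarz inequality,

$$\mathbb EY^{-1/2}=\int\sqrt{m(x)}\int\sqrt{q(w,x)}\,\mathrm dw\,\mathrm dx\le\sqrt V.$$

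Since $\pi\le1$, we get $I\ge\mathbb E\log Y\ge-2\log\mathbb EY^{-1/2}\ge-\log V$.

For the second claim, define

$$m_b(x)=\int e^{b\chi}q\,\mathrm dw,\qquad\Psi(x)=\Big(\int\sqrt{e^{-b\chi}q}\,\mathrm dw\Big)^2.$$

Fix $w_0,x_0,x_1$, and write the variable of integration in $m_b(\frac{x_0+x_1}2)$ as $\frac{w_0+w}2$. Log-concavity of $q$ and the inequality $\chi(\frac{w_0+w}2)\ge\frac12(\chi(w_0)-\chi(w))$ give

$$m_b\Big(\frac{x_0+x_1}2\Big)\ge2^{-d}\sqrt{e^{b\chi(w_0)}q(w_0,x_0)\,\Psi(x_1)}.$$

Taking the supremum over $w_0$, and using the Prékopa–Leindler inequality and (7), we find

$$\int\Phi_b\cdot\int\Psi\le4^d\Big(\int m_b\Big)^2\le\Big(\frac{4e^{2b}}{(1-b)^2}\Big)^d.$$

It remains to bound $\int\Psi$ from below. By (7), $\frac12(\chi(w)+\chi(w'))\le d+\log(1/F(w,w'))$. By Lemma 1 in dimension $2d$, the right-hand side has mean at most $3d$ under the density $F/V$. Jensen's inequality then gives

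$$\int\Psi=\iint F(w,w')\,e^{-b(\chi(w)+\chi(w'))/2}\,\mathrm dw\,\mathrm dw'\ge Ve^{-3bd}.\qquad∎$$

### C. Proof of Lemma 3

For $z=(x,s)\in\mathbb R^{n+1}$, let $K_z=\{w:q(w,x)>e^{-s}\}$, and let $\mathrm d\nu=e^{-s}\,\mathrm ds\,\mathrm dx$. By log-concavity,

$$K_{(1-\theta)z_0+\theta z_1}\supset(1-\theta)K_{z_0}+\theta K_{z_1}.\tag{15}$$

Set $\Omega(z)=\sup_{w\in K_z}e^{\chi(w)/10}$, with $\Omega(z)=0$ if $K_z$ is empty. One has $\Omega(z)\le(e^s\Phi_{1/5}(x))^{1/2}$, and $\Omega(z)=0$ unless $e^{-s}<\Phi_{1/5}(x)$. Integrating over $s$ and using Lemma 2 gives

$$T:=\int\Omega\,\mathrm d\nu\le2\int\Phi_{1/5}\le\frac{C^d}V.\tag{16}$$

*Step 1: many level sets are large.* Let $Q=\{\chi\le4d\}$, so that $\mathbb P(W\in Q)\ge\frac12$ by (7). Define

$$v=4^{-d-1}V,\qquad S=\{z:|K_z\cap Q|>v\},\qquad\lambda(x)=\sup\{e^{-s}:(x,s)\in S\},$$

with $\sup\emptyset=0$. Then $\nu(S)=\int\lambda$, and the set $\{w\in Q:q(w,x)>\lambda(x)\}$ has volume at most $v$. Splitting $Q$ into this set and its complement gives

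$$\int_Qq\,\mathrm dw\le v\,\Phi_0(x)+\sqrt{\lambda(x)}\int\sqrt q\,\mathrm dw.$$

We integrate over $x$, and use Lemma 2 and the Cauchy–Schwarz inequality. The result is $\frac12\le\frac14+\sqrt{\nu(S)V}$, that is,

$$\nu(S)\ge\frac1{16V}.\tag{17}$$

*Step 2: few level sets are small.* Let $0<\theta<1$, $K_{z_0}\ne\emptyset$ and $z_1\in S$, and put $z=(1-\theta)z_0+\theta z_1$. By (15), $|K_z|>\theta^dv$. For $w_0\in K_{z_0}$ and $w_1\in K_{z_1}\cap Q$, one has

$$\chi((1-\theta)w_0+\theta w_1)\ge(1-\theta)\chi(w_0)-4\theta d,$$

and hence $\Omega(z)\ge\Omega(z_0)^{1-\theta}e^{-\theta d}$. Since $\nu$ has a log-concave density, the Prékopa–Leindler inequality gives

$$\int_{\{|K_z|>\theta^dv\}}\Omega\,\mathrm d\nu\ge T^{1-\theta}\big(e^{-d}\nu(S)\big)^\theta.$$

Subtracting this from $T$, and using $1-e^{-u}\le u$ together with (16) and (17), we obtain

$$\int_{\{|K_z|\le\theta^dv\}}\Omega\,\mathrm d\nu\le\theta\,T\log\frac{e^dT}{\nu(S)}\le\frac{C^d\theta}V.$$

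Now observe that

$$\Big(\frac v{|K_z|}\Big)^{\eta/d}\le1+\eta\int_0^1\theta^{-\eta-1}\,\mathbf 1\{|K_z|\le\theta^dv\}\,\mathrm d\theta.$$

Since $(V/v)^{\eta/d}\le16$, it follows that

$$\int_{\{K_z\neq\emptyset\}}\Omega(z)\,|K_z|^{-\eta/d}\,\mathrm d\nu\le\frac{C^d}{1-\eta}\,V^{-1-\eta/d}.\tag{18}$$

*Step 3: back to the posterior.* Fix $(w,x)$ with $m(x)>0$ and $q(w,x)>0$. The half-line $\Lambda=\{s:e^{-s}<q(w,x)\}$ has mass $q(w,x)$ under $e^{-s}\mathrm ds$. On it, $\Omega(x,s)\ge e^{\chi(w)/10}$, and $\int_\Lambda|K_{x,s}|e^{-s}\mathrm ds\le m(x)$. By Jensen's inequality,

$$\int_\Lambda\Omega(x,s)\,|K_{x,s}|^{-\eta/d}e^{-s}\,\mathrm ds\ge e^{\chi(w)/10}\,q(w,x)\Big(\frac{q(w,x)}{m(x)}\Big)^{\eta/d}\ge m(x)\big(e^{\chi(w)/20}\pi_x(w)\big)^{1+\eta/d}.$$

Taking the supremum over $w$, integrating over $x$ and applying (18) proves the lemma. ∎

### D. Proof of Lemma 4

Let $\psi(w,x)=\omega(w)\pi(w)^{\varepsilon-1}q(w,x)$, with $\psi=0$ where $\pi=0$. Since $\frac1d+\frac1{d'}=1$,

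$$\mathbb EA(X)=\int\|\psi(\cdot,x)\|_{L^{d'}(\mathbb R^d)}\,\mathrm dx.$$

We will bound the variation of $\psi$ in $w$ and then apply (3). Define

$$G(w,w')=\int\min\{q(w,x),q(w',x)\}\,\mathrm dx,$$

$$\Gamma(u)=\int\min\{\omega(w),\omega(w+u)\}\,G(w,w+u)^\varepsilon\,\mathrm dw.$$

Both functions are log-concave, and $G(w,w')\le\min\{\pi(w),\pi(w')\}\le1=G(0,0)$. Hence $\Gamma$ is integrable, and $\Gamma(u)\le\Gamma(0)=\iint\psi$.

*Step 1: translates of $\psi$.* Fix $u$, and write

$$\underline\omega=\min\{\omega(w),\omega(w+u)\},\qquad\bar\pi=\max\{\pi(w),\pi(w+u)\},\qquad G=G(w,w+u).$$

Apply the inequality $r^\varepsilon\le1+\varepsilon(r-1)$ to $r=G/\bar\pi$. Wherever $\bar\pi>0$, this gives

$$\int\min\{\psi(w,x),\psi(w+u,x)\}\,\mathrm dx\ge\underline\omega\,\bar\pi^{\varepsilon-1}G\ge\frac1\varepsilon\,\underline\omega\,G^\varepsilon-\Big(\frac1\varepsilon-1\Big)\underline\omega\,\bar\pi^\varepsilon.$$

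Since $\bar\pi^\varepsilon\le\pi(w)^\varepsilon+\pi(w+u)^\varepsilon-G^\varepsilon$, we have $\int\underline\omega\,\bar\pi^\varepsilon\,\mathrm dw\le2\Gamma(0)-\Gamma(u)$. The integral over $w$ of the left-hand side above is therefore at least

$$\Gamma(0)-\Big(\frac2\varepsilon-1\Big)\big(\Gamma(0)-\Gamma(u)\big).$$

Using $|a-b|=a+b-2\min\{a,b\}$, we conclude that

$$\iint|\psi(w+u,x)-\psi(w,x)|\,\mathrm dw\,\mathrm dx\le\frac4\varepsilon\big(\Gamma(0)-\Gamma(u)\big).\tag{19}$$

*Step 2: a good basis.* In the notation of Appendix C,

$$\iint G=\int|K_z|^2\,\mathrm d\nu,\qquad\int|K_z|\,\mathrm d\nu=1,\qquad\nu(K_z\ne\emptyset)=\int\Phi_0\le\frac{4^d}V.$$

The Cauchy–Schwarz inequality thus gives $\iint G\ge4^{-d}V$. By (7), $\omega\ge e^{-\chi}\ge e^{-d}\pi$, so that $\underline\omega\,G^\varepsilon\ge e^{-d}G^2$. Applying Lemma 1 to $G^2$ with $b=\frac12$, we get

$$\int\Gamma\ge e^{-d}\iint G^2\ge(4e)^{-d}\iint G\ge(16e)^{-d}V.$$

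Let $B=\{\Gamma\ge\Gamma(0)/e\}$. By log-concavity, $\{\Gamma\ge e^{-r}\Gamma(0)\}\subset rB$ for $r\ge1$. Hence

$$\int\Gamma\le\Gamma(0)\,|B|\int_0^\infty\max\{1,r\}^de^{-r}\,\mathrm dr\le2\,d!\,\Gamma(0)\,|B|.$$

The convex set $B$ has positive and finite volume, so it is bounded. Choose $u_1,\dots,u_d\in B$ such that $\Delta=|\det(u_1,\dots,u_d)|$ is at least half of its supremum. By Cramer's rule, $B\subset\{\sum_ic_iu_i:|c_i|\le2\}$, so that $|B|\le4^d\Delta$. Altogether,

$$\Delta^{-1/d}\le Cd\,\big(\Gamma(0)/V\big)^{1/d}.\tag{20}$$

*Step 3: conclusion.* For $0<\theta<1$, log-concavity gives $\Gamma(\theta u_i)\ge e^{-\theta}\Gamma(0)$. By (19), translating $\psi$ by $\theta u_i$ changes it by at most $4\theta\,\Gamma(0)/\varepsilon$ in $L^1(\mathbb R^{d+n})$.

The same holds for any mollification $\tilde\psi$ of $\psi$ in the variable $w$. Dividing by $\theta$ and letting $\theta\to0$ gives $\iint|\partial_{u_i}\tilde\psi|\le4\Gamma(0)/\varepsilon$. We apply (3) to $\tilde\psi(\cdot,x)$, integrate over $x$, and remove the mollification by Fatou's lemma. Together with (20), this yields

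$$\mathbb EA(X)\le\frac{Cd}\varepsilon\,\Gamma(0)^{1+1/d}\,V^{-1/d}.$$

If $d\ge2$, then $\Gamma(0)\le\int e^{-\chi/40}\le(80e)^d$ by (8). If $d=1$, then $\Gamma(0)=\int\pi^\varepsilon\le1/\varepsilon$ by Lemma 1. This proves both claims. ∎
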